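# Short Proofs for Coarsening-Based Subgraph GNNs via Node Colorings and Latin Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The coarsening-based Subgraph GNN (CS-GNN) of Bar-Shalom, Eitan, Frasca and Maron stores a feature for each pair consisting of a set of nodes and a node. Its central theoretical result is an explicit orthogonal basis for the permutation-equivariant affine layers on such features. We prove this result with one matching step, which needs no tensor calculus or case analysis and covers weights and biases together. We also give short proofs of the three accompanying expressivity results. The strongest, that CS-GNN can strictly exceed GNN-SSWL+, was originally derived from edge-deletion networks, a computer-assisted example and a general 3-WL bound. We obtain the separation from a single list of common neighbors. All four proofs start from the definitions.

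## 1 Introduction

A Subgraph GNN runs message passing on many marked copies of a graph. Bar-Shalom et al. [1] control the number of copies by marking sets of nodes, chosen by a coarsening function. Their main text contains four propositions. The first classifies the equivariant affine layers of the resulting model, and we regard it as the main theorem. The others compare marking strategies, compare CS-GNN with message passing on a sum graph, and compare it with the node-based model GNN-SSWL+.

The original arguments are longer than these statements require. The classification passes through vectorization, two Kronecker-product derivations, an orbit lemma with a case split, and a basis argument. The last two steps are written out only for biases. For weights, the reader is referred to an analogy and to [2], which treats tuples of nodes. The separation from GNN-SSWL+ rests on an adapted simulation of edge-deletion networks, an example from [3], and the 3-WL bound of [4].

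**Our approach.** A weight is indexed by two sets and two nodes. We color every node according to which of the two sets contain it. The six conditions of [1] then say exactly that we can match the distinguished nodes first and all remaining nodes color by color. Biases are the diagonal case.

For the separation, we attach a Latin square graph to an abelian group and list the common neighbors of two nodes. The length of the list depends on the group only through its order, so GNN-SSWL+ cannot see the group. The adjacencies within the list detect whether $2a=0$, and a marked edge exposes them in two layers.

**Contributions.** We give (1) a complete short proof of the classification, which also yields the dimensions; (2) a self-contained proof that CS-GNN can strictly exceed GNN-SSWL+, with infinitely many separating pairs; and (3) proofs of the other two comparisons that share one pair of 3-regular graphs.

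## 2 Related work

**Subgraph GNNs.** Zhang et al. [5] introduced GNN-SSWL+ and showed that propagating a mark recovers distances, an idea we reuse. Li et al. [6] used distance encodings to separate regular graphs. The two simulation ideas below, storing a pair of features and ignoring rows of the wrong size, come from [1].

Bevilacqua et al. [3] separate the $4\times4$ rook's graph from the Shrikhande graph by edge deletion, using a computer check and tabulated color refinements. The shortest earlier route we know is that of Huang et al. [7] and Yan et al. [8]: models rooted at edges count 4-cliques, and this is combined with known facts about those two graphs. We borrow their idea of inspecting the common neighbors of a marked edge.

Our examples are the classical Latin square graphs [9], which in order four are the complements of the same two graphs [10]. Their parameter count is standard, as is the induction showing that strongly regular graphs defeat 3-WL. The benefit of this presentation is that one calculation covers both graphs and both halves of the separation.

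**Symmetries in graph learning.** The correspondence between equivariant matrices and orbits of index pairs is classical [2, 11, 12]. See [13] for a recent treatment of subset-indexed features. Classifying pairs of sets by $|S_1|$, $|S_2|$ and $|S_1\cap S_2|$ is also classical, and underlies the Terwilliger algebra of the hypercube [14]. Related layers have been derived for incidence tensors [15] and hypergraphs [16]. We claim neither ingredient as new. Our proof adds the distinguished nodes to them without splitting into cases.

## 3 Preliminaries

**Notation.** Graphs $G=(V,E)$ are finite, simple and nonempty, with optional node features $X_v$ and edge features $e_{v,w}$. We write $\sim$ for adjacency, $d$ for distance, $\mathbf 1[\cdot]$ for an indicator and $\{\!\{\cdot\}\!\}$ for a multiset.

**CS-GNN.** A coarsening $\mathcal T$ assigns to $G$ a family $\mathcal T(G)$ of subsets of $V$, called super-nodes. A CS-GNN keeps a feature $\mathcal X(S,v)$ for each $S\in\mathcal T(G)$ and $v\in V$. The entries with a fixed $S$ form a *row*. The initial feature is $X_v$ together with one of four marks:

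| Strategy | Mark at $(S,v)$ |
|---|---|
| $\pi_{\rm S}$ | $\mathbf 1[v\in S]$ |
| $\pi_{\rm SS}$ | $(\mathbf 1[v\in S],\lvert S\rvert)$ |
| $\pi_{\rm MD}$ | $d(v,S)=\min_{w\in S}d(v,w)$ |
| $\pi_{\rm LD}$ | a learned symmetric function $\phi$ of the distances $d(v,w)$, $w\in S$ |

Infinite distance is stored as a reserved value. We write $\mathrm{CS}(\mathcal T,\pi)$ for the class of graph functions the model expresses. Appendix A defines the layers and the baselines.

**Equivariance.** Let $\Omega=\mathcal P([n])\times[n]$. A permutation $\sigma\in S_n$ acts on $\Omega$ by $\sigma(S,i)=(\sigma(S),\sigma(i))$, and on $\mathbb R^\Omega$ by $(\sigma\mathcal X)(\omega)=\mathcal X(\sigma^{-1}\omega)$. A map $F$ is equivariant if $F(\sigma\mathcal X)=\sigma F(\mathcal X)$, and invariant if $F(\sigma\mathcal X)=F(\mathcal X)$. Setting $\mathcal X=0$ shows that $\mathcal X\mapsto L\mathcal X+b$ is equivariant exactly when $b$ is fixed by $S_n$ and $L$ is equivariant.

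## 4 Analysis of coarsening-based Subgraph GNNs

**Overview.** This section states the four results in the order of [1, Section 4]. The proofs are in Appendix B.

### 4.1 Linear equivariant layers

**Biases and invariant layers.** Partition $\Omega$ into classes $\gamma$ according to $|S|$ and whether $i\in S$.

**Weight matrices.** Partition the quadruples $(S_1,i_1,S_2,i_2)\in\Omega^2$ into classes $\Gamma$ according to:

- **(a)** whether $i_1=i_2$;
- **(b)** the sizes $|S_1|$, $|S_2|$ and $|S_1\cap S_2|$;
- **(c)** which of $S_1,S_2$ contain $i_1$, and which contain $i_2$.

These are the six conditions of [1, Appendix E], with the two membership conditions merged into (c). Only nonempty classes are counted. We include $S=\emptyset$, which is needed although the list of bias classes in [1] starts at size one. Let $\mathbf B^\gamma$ and $\mathbf B^\Gamma$ be the indicator tensors of the classes.

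**Theorem 1 (Basis of invariant and equivariant layers).** *For every $n\ge1$, the tensors $\mathbf B^\Gamma$ form an orthogonal basis of the equivariant linear maps $\mathbb R^\Omega\to\mathbb R^\Omega$. The tensors $\mathbf B^\gamma$ form an orthogonal basis of the equivariant biases, and of the invariant linear maps $\mathbb R^\Omega\to\mathbb R$.*

The proof also shows that the two bases have $4\binom{n+2}{3}+16\binom{n+1}{3}$ and $2n$ elements, respectively.

### 4.2 Marking strategies and expressive power

A single super-node is enough to show that learned distances are stronger than the other marks.

**Theorem 2 (Marking strategies).** *For every coarsening $\mathcal T$,*
$$\mathrm{CS}(\mathcal T,\pi_{\rm S})=\mathrm{CS}(\mathcal T,\pi_{\rm SS})=\mathrm{CS}(\mathcal T,\pi_{\rm MD})\subseteq \mathrm{CS}(\mathcal T,\pi_{\rm LD}).$$
*The inclusion is strict for $\mathcal T(G)=\{V\}$.*

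**Comparison with the sum graph.** The baseline $\mathrm{MPNN}_+(\mathcal T)$ passes messages on $G$ and its coarsening, with each super-node joined to its members. Let $\mathcal T_{\rm id}(G)$ be the family of singletons of $V$.

**Theorem 3 (Beyond coarsening).** *If $\mathcal T(G)$ is never empty, then*
$$\mathrm{MPNN}\subseteq\mathrm{MPNN}_+(\mathcal T)\subseteq\mathrm{CS}(\mathcal T,\pi_{\rm S}).$$
*For $\mathcal T_{\rm id}$, the first inclusion is an equality and the second is strict.*

The nonemptiness hypothesis is implicit in [1]. It is necessary, because a CS-GNN with no super-nodes has constant output.

**Comparison with node-based models.** Let $\mathcal T_{VE}(G)=\mathcal T_{\rm id}(G)\cup E$, the coarsening used for this purpose in [1].

**Theorem 4 (Beyond GNN-SSWL+).** *The class $\mathrm{CS}(\mathcal T_{VE},\pi_{\rm S})$ contains every function expressed by GNN-SSWL+. For each $k\ge2$, a two-layer CS-GNN with this coarsening and marking separates two connected graphs on $4^k$ nodes that neither GNN-SSWL+ nor 3-WL separates.*

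Zhang et al. [5, Sections 3–4] prove that GNN-SSWL+ separates every pair of connected graphs separated by any node-based Subgraph GNN in their general design space. Appendix D of [1] uses this fact to phrase the comparison for all node-based models. The same rephrasing applies here, but the proof of Theorem 4 does not use it.

## 5 Conclusions

The classification of CS-GNN layers amounts to extending a partial matching between two colorings. The expressivity results follow from direct simulations, one pair of regular graphs, and the common neighbors in a Latin square graph.

**Limitations.** As in [1], expressivity means exact representation on finite graph families, so these results do not address training or generalization. The separating coarsenings are chosen for the proofs and are not the spectral clusterings used in the experiments of [1].

## Appendix

Appendix A recalls the models of [1], and Appendix B proves the theorems. The proof of Theorem 1 is independent of Appendix A.

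## A Basic Definitions

**CS-GNN.** Write $S\sim S'$ if an edge of $G$ joins a node of $S$ to a node of $S'$. It will not matter whether $S\sim S$ is allowed. Coarse edges may carry features $\tilde e$, which on singletons are those of $G$. A layer updates $\mathcal X(S,v)$ from its current value and learned aggregates of four multisets:

$$
\begin{aligned}
M_1&=\{\!\{(\mathcal X(S,w),e_{v,w}):w\sim v\}\!\},\\
M_2&=\{\!\{(\mathcal X(S',v),\tilde e_{S,S'}):S'\sim S\}\!\},\\
M_3&=\{\!\{(\mathcal X(S',v),z(S,v,S',v)):S'\ni v\}\!\},\\
M_4&=\{\!\{(\mathcal X(S,w),z(S,v,S,w)):w\in S\}\!\}.
\end{aligned}
$$

Here $S'$ ranges over super-nodes, and $z$ encodes the $S_n$-orbit of its argument. The output is
$$\mathrm{MLP}_2\Big(\sum_S\mathrm{MLP}_1\Big(\sum_v\mathcal X(S,v)\Big)\Big).\tag{1}$$

**Sum graph baseline.** $\mathrm{MPNN}_+(\mathcal T)$ starts from $y(v)=(X_v,1)$ and $y(S)=0$. Each feature is updated from its own value and two multisets:

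- $y(v)$ uses $\{\!\{(y(w),e_{v,w}):w\sim v\}\!\}$ and $\{\!\{y(S'):S'\ni v\}\!\}$.
- $y(S)$ uses $\{\!\{(y(S'),\tilde e_{S,S'}):S'\sim S\}\!\}$ and $\{\!\{y(w):w\in S\}\!\}$.

The output is an MLP of $\sum_v y(v)+\sum_S y(S)$. An ordinary MPNN is the case with no super-nodes.

**GNN-SSWL+ and 3-WL.** GNN-SSWL+ starts from $h(u,v)=(X_v,\mathbf 1[u=v])$. It updates $h(u,v)$ from its own value and
$$\{\!\{(h(u,w),e_{v,w}):w\sim v\}\!\},\quad \{\!\{(h(w,v),e_{u,w}):w\sim u\}\!\},\quad h(v,v),\quad h(u,u).\tag{2}$$
Its output has the form (1), with rows indexed by $u$.

The *type* of a pair $(u,v)$ is "equal", "adjacent" or "nonadjacent". We use 3-WL in its usual equivalent form 2-FWL. On featureless graphs, it colors pairs by type, repeatedly refines the color $h(u,v)$ by $\{\!\{(h(u,w),h(w,v)):w\in V\}\!\}$, and compares color counts.

**Expressivity.** A model expresses a graph function if, on every family of graphs with bounded size and finitely many feature values, some network of the model agrees with it.

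On such a family, each layer meets only finitely many inputs. Any function on a finite subset of $\mathbb R^p$ is computed by a ReLU MLP: project the subset injectively onto a line and interpolate piecewise linearly. Also, a sum of one-hot codes determines a multiset. When constructing a network, we may therefore take each update to be *any* function of the old feature and the incoming multisets, and each readout MLP to be any function. In particular, earlier features can always be retained.

The separating examples below carry no node, edge or coarse-edge features.

## B Proofs

### B.1 Proof of Theorem 1

Evaluating on coordinate vectors shows that a matrix $L$ is equivariant exactly when $L(\sigma\omega,\sigma\omega')=L(\omega,\omega')$ for all $\sigma,\omega,\omega'$. Likewise, a vector $b$ is an equivariant bias, or represents an invariant functional, exactly when $b(\sigma\omega)=b(\omega)$ for all $\sigma,\omega$. Each space thus consists of the functions that are constant on orbits. The orbit indicators span these functions and have disjoint nonempty supports, so they form an orthogonal basis. It remains to show that the classes are the orbits.

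Permutations preserve (a)–(c). For the converse, given a quadruple, color each $x\in[n]$ by
$$\big(\mathbf 1[x\in S_1],\ \mathbf 1[x\in S_2]\big).$$
Then (c) gives the colors of $i_1$ and $i_2$, and (b) gives the number of nodes of each color:
$$|S_1\cap S_2|,\quad |S_1|-|S_1\cap S_2|,\quad |S_2|-|S_1\cap S_2|,\quad n-|S_1|-|S_2|+|S_1\cap S_2|.$$

Take a second quadruple $(S_1',i_1',S_2',i_2')$ in the same class, with its own coloring. The assignment $i_1\mapsto i_1'$, $i_2\mapsto i_2'$ is well defined and injective by (a), and preserves colors by (c). By (b), each color then has equally many unmatched nodes on the two sides. Match these arbitrarily within each color. The resulting permutation preserves colors, so it sends $S_1$ to $S_1'$ and $S_2$ to $S_2'$. Hence the classes $\Gamma$ are the orbits on $\Omega^2$.

On the diagonal quadruples $(S,i,S,i)$, conditions (a)–(c) record just $|S|$ and whether $i\in S$. Hence the classes $\gamma$ are the orbits on $\Omega$. ∎

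**Remark (dimensions and channels).** A class $\Gamma$ with $r\in\{1,2\}$ distinct distinguished nodes is a free choice of their colors and of the four color counts among the other $n-r$ nodes. There are $4^r\binom{n-r+3}{3}$ such choices. A class $\gamma$ is a choice of $\mathbf 1[i\in S]$ and of $|S\setminus\{i\}|\in\{0,\dots,n-1\}$, which gives $2n$ classes. For several feature channels, apply the theorem to each pair of input and output channels.

### B.2 Proof of Theorem 2

**Inclusions.** It suffices to compute one mark from another while retaining $X_v$, since these layers can be placed in front of any network.

Both $\pi_{\rm SS}$ and $\pi_{\rm MD}$ determine $\mathbf 1[v\in S]$, and taking $\phi=\min$ turns $\pi_{\rm LD}$ into $\pi_{\rm MD}$. Now start from $\pi_{\rm S}$. The size $|S|$ is the cardinality of $M_4$. Repeatedly replacing each mark by the maximum over the node and its neighbors gives $\mathbf 1[d(v,S)\le t]$ after $t$ layers. On graphs with at most $N$ nodes, these bits for $0\le t<N$ determine $d(v,S)$, including the value $\infty$.

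**Strictness.** Let $Q$ be the cube, and let $W$ be the 8-cycle with opposite nodes joined. Both are 3-regular on eight nodes. The greatest distance from any node is $3$ in $Q$ and $2$ in $W$. With $\mathcal T(G)=\{V\}$ and $\phi=\max$, summing the marks gives $24$ and $16$.

With $\pi_{\rm S}$, all entries in both graphs start with one common feature. If they share a feature before a layer, they receive identical inputs:

- $M_1$ has three copies of that feature.
- $M_2$ and $M_3$ involve only the entry itself.
- $M_4$ has one copy with the orbit label for $w=v$ and seven with the label for $w\ne v$.

They therefore share a feature after the layer. By induction, the outputs on $Q$ and $W$ agree. ∎

### B.3 Proof of Theorem 3

**Inclusions.** For the first inclusion, keep all super-node features at zero and ignore them.

For the second, maintain $\mathcal X(S,v)=(y(S),y(v))$, whose initial value is a function of $X_v$. The multisets $M_1,M_3$ supply the update of $y(v)$, and $M_2,M_4$ supply that of $y(S)$.

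Before the readout, append a constant $1$. Row $S$ then sums to $(n\,y(S),\sum_vy(v),n)$, where $n=|V|$. Let $\mathrm{MLP}_1$ send this to $(y(S),\sum_vy(v),1)$. Summing over the $m\ge1$ rows gives $(\sum_Sy(S),\,m\sum_vy(v),\,m)$, which determines the baseline's output.

**Singleton coarsening.** An ordinary MPNN simulates $\mathrm{MPNN}_+(\mathcal T_{\rm id})$ by storing $(y(\{v\}),y(v))$ at $v$ and adding the two halves at the end. An MPNN cannot separate $Q$ from $W$, since all sixteen nodes keep a common feature. By Theorem 2, $\mathrm{CS}(\mathcal T_{\rm id},\pi_{\rm S})$ can use distance marks. It separates the graphs by counting the pairs at distance $3$. ∎

### B.4 Proof of Theorem 4

**Simulation.** Use the cardinality of $M_4$ to flag all entries in rows with $|S|=2$. At an entry $(\{u\},v)$, discard all flagged messages. What remains of $M_1,\dots,M_4$ supplies the four inputs in (2), in that order. The singleton rows can thus run any GNN-SSWL+ network. In the readout, the flagged rows are recognized by their nonzero flag sum, and $\mathrm{MLP}_1$ sends them to zero.

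**The graphs.** Let $A$ be an abelian group of order $q\ge4$. The nodes of $G_A$ are the triples in $A^3$ with sum zero. Two distinct triples are adjacent if they agree in a coordinate. Any two coordinates can be prescribed freely and determine the triple. Hence distinct triples agree in at most one coordinate, and $G_A$ has $q^2$ nodes and degree $3(q-1)$.

A common neighbor of distinct nodes $u,v$ agrees with $u$ in exactly one coordinate $i$ and with $v$ in exactly one coordinate $j$. If $u\not\sim v$, then $i\ne j$, and each such ordered pair $(i,j)$ gives exactly one common neighbor. There are six in total, so in particular $G_A$ is connected.

If $u\sim v$, translate and permute coordinates so that $u=(0,0,0)$ and $v=(0,a,-a)$ with $a\neq0$. The possible pairs $(i,j)$ are $(1,1)$, $(2,3)$ and $(3,2)$. They give the $q$ common neighbors
$$(0,b,-b)\ \ \text{for } b\notin\{0,a\},\qquad (a,0,-a),\qquad (-a,a,0).\tag{3}$$

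**GNN-SSWL+ and 3-WL see only $q$.** Consider the number of nodes $w$ for which $(u,w)$ and $(w,v)$ have prescribed types. Apart from $w\in\{u,v\}$, these counts follow by subtraction from the number of common neighbors, the degree and the number of nodes. They therefore depend only on $q$ and the type of $(u,v)$.

Suppose that $h(u,v)$ depends only on $q$ and the type of $(u,v)$, as it does initially. By the preceding counts, the same holds for all inputs in (2) and for the multiset used by 3-WL. It therefore holds after every update. The number of pairs of each type in a row also depends only on $q$. Thus neither method separates $G_A$ from $G_{A'}$ when $|A|=|A'|$.

**CS-GNN sees the group.** In (3), the first $q-2\ge2$ nodes form a clique. Neither of the last two nodes is adjacent to a node of this clique, and they are adjacent to each other exactly when $a=-a$. So the graph induced on (3) has an isolated node exactly when $2a\ne0$.

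Using only $M_1$, two layers compute
$$c(S,w)=\mathbf 1[w\text{ has two neighbors in }S],\qquad c'(S,w)=c(S,w)\cdot\mathbf 1\Big[\sum_{x\sim w}c(S,x)=0\Big].$$
Both vanish on singleton rows. On the row of an edge, $c'$ marks the isolated nodes among its common neighbors.

The readout $\sum_{S,w}c'(S,w)$ is therefore zero for $A=\mathbb Z_2^k$, where $2a=0$ always. It is positive for $A=\mathbb Z_{2^k}$ with $k\ge2$, by taking $a=1$. These groups have the same order $2^k$, so their graphs are the required pair. ∎
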